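\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ha}{H_{\alpha}}
\newcommand{\Ga}{\Gamma_{\alpha}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Linear convergence of the proximal GADMM]{A vertex proof of the global linear convergence rate of the proximal generalized alternating direction method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Peng, Liu, Zhang and Yao showed that the proximal and the doubly proximal generalized alternating direction methods of multipliers (P-GADMM and DP-GADMM) converge globally at a linear rate when the subdifferentials in the objective are piecewise linear multifunctions. We give a short, self-contained proof of both theorems. One identity expresses the progress of a step through a residual that is affine in the iterates. The distance to the solution set is then bounded by this residual, because a convex function lies below a linear one on a polytope as soon as it does so at the vertices. No error bound theorem is quoted, and no rank condition is needed. An example shows that, for the P-GADMM with an arbitrary starting point, the first step has to be excluded.

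\smallskip
\noindent{\bf Keywords.} Generalized alternating direction method of multipliers; Global linear convergence rate; Piecewise linear multifunction; Vertices of a polytope.}

\section{Introduction}

The subject of this paper is the separable convex program
\begin{equation}\label{P}
\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\ \ x\in\X,\ \ y\in\Y,
\end{equation}
with convex functions $f:\R^n\to\R$ and $g:\R^m\to\R$, polyhedra $\X\subseteq\R^n$ and $\Y\subseteq\R^m$, and data $A\in\R^{\ell\times n}$, $B\in\R^{\ell\times m}$, $b\in\R^\ell$.

The alternating direction method of multipliers (ADMM) for \eqref{P} goes back to \cite{GM,GlM}, and its relaxed form (GADMM) to Eckstein and Bertsekas \cite{EB}. Fang, He, Liu and Yuan \cite{FHLY} added proximal terms to the subproblems. With $\alpha\in(0,2)$, $\beta>0$ and symmetric positive semidefinite matrices $G_1,G_2$, the iteration is
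\begin{equation}\label{alg}
\left\{
\begin{aligned}
x^{k+1}&\in\argmin_{x\in\X}\Big\{f(x)-\langle\lambda^k,Ax\rangle+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|_{G_1}^2\Big\},\\
y^{k+1}&\in\argmin_{y\in\Y}\Big\{g(y)-\langle\lambda^k,By\rangle+\tfrac\beta2\|\alpha r^k+B(y-y^k)\|^2+\tfrac12\|y-y^k\|_{G_2}^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta\big(\alpha r^k+B(y^{k+1}-y^k)\big),
\end{aligned}\right.
\end{equation}
where $r^k=Ax^{k+1}+By^k-b$. The P-GADMM is the case $G_1=G\succ0$, $G_2=0$, and the DP-GADMM is the case $G_1,G_2\succ0$. For $\alpha=1$ they reduce to the proximal ADMM (P-ADMM) and the doubly proximal ADMM (DP-ADMM).

Sublinear rates for these schemes were obtained by He and Yuan \cite{HY} and by Fang et al.\ \cite{FHLY}. Yang and Han \cite{YH} proved a global linear rate for the ADMM and a proximal variant when $\partial f$ and $\partial g$ are piecewise linear multifunctions. Peng, Liu, Zhang and Yao \cite[Theorems 3.1 and 4.1]{PLZY} extended this to the P-GADMM and the DP-GADMM. Their proof quotes a descent inequality from \cite{FHLY}, estimates a projection residual of the KKT system by the step length, and quotes an error bound for that residual from \cite{YH}. Han, Sun and Zhang \cite{HSZ}, Wang, Li and Xiao \cite{WLX}, Jin \cite{Jin}, and Ding, Lu and Yang \cite{DLY} derived linear rates for related schemes from calmness or metric subregularity. For piecewise linear data, such conditions are supplied by the theorems of Robinson \cite{Rob} and of Zheng and Ng \cite{ZN}.

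The shortest earlier argument that we know, and the closest to ours, is due to Pe\~na, Vera and Zuluaga \cite{PVZ} and van Treek, Pe\~na, Vera and Zuluaga \cite{TPVZ}. They write an algorithm as an averaged piecewise linear operator and measure the error by its fixed-point residual. They apply Hoffman's bound \cite{Hof} on each piece that contains a fixed point, and use a separate estimate on the other pieces.

We follow them in using the algorithm's own residual, but the rest becomes shorter. We work directly with the optimality conditions of \eqref{alg}, so there is no operator to construct, no averagedness to verify, and no KKT residual to estimate. The theorems of Hoffman and Robinson are replaced by a check at finitely many vertices (Lemma \ref{vertex}), which treats all pieces alike. The descent inequality is also proved here, from one identity (Lemma \ref{descent}). Our contribution is this proof; the linear rates themselves are those of \cite{PLZY}.

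Section 2 fixes notation and lists the textbook facts that we use. Section 3 proves the lemmas and the rate of the P-GADMM, and Section 4 deduces the rate of the DP-GADMM. Section 5 contains an example concerning the first step, and Section 6 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. For $M\succeq0$, put $\|u\|_M=\|M^{1/2}u\|$ and $\dist_M(u,S)=\inf_{s\in S}\|u-s\|_M$; the subscript is dropped when $M=I$. A set is \emph{piecewise polyhedral} if it is a finite union of polyhedra. A multifunction is \emph{piecewise linear} if its graph is piecewise polyhedral. The standing assumption is that of \cite{PLZY}.

\medskip
\noindent{\bf Condition (i).} Problem \eqref{P} has an optimal solution, and $\partial f$ and $\partial g$ are piecewise linear multifunctions.
\medskip

We use the following facts from \cite[Sections 18, 19 and 23]{Roc}.
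\begin{itemize}
\item[(F1)] Finitely generated cones are polyhedra. So are finite intersections, products, affine images and affine preimages of polyhedra; hence these four operations preserve piecewise polyhedral sets. A bounded polyhedron (a polytope) is the convex hull of its finitely many vertices.
\item[(F2)] A point $x$ of a polyhedron $C=\{x:\langle a_i,x\rangle\le c_i,\ i=1,\dots,q\}$ minimizes a finite convex function $h$ over $C$ if and only if $0\in\partial h(x)+N_C(x)$. The normal cone $N_C(x)$ is generated by the $a_i$ that are active at $x$, and is empty for $x\notin C$.
\end{itemize}

Let $\Phi=\partial f+N_\X$ and $\Psi=\partial g+N_\Y$. These are sums of monotone maps, hence monotone. The KKT set of \eqref{P} is
\begin{equation}\label{KKT}
\U^*=\{u=(x,y,\lambda):\ A^\top\lambda\in\Phi(x),\ \ B^\top\lambda\in\Psi(y),\ \ Ax+By=b\}.
\end{equation}
It is nonempty, by (F2) applied to the feasible set of \eqref{P}. It is convex, being the set of saddle points of the convex--concave Lagrangian $f(x)+g(y)-\langle\lambda,Ax+By-b\rangle$ on $(\X\times\Y)\times\R^\ell$.

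\begin{lemma}\label{graphs}
The multifunctions $\Phi$ and $\Psi$ are piecewise linear.
\end{lemma}

\begin{proof}
Describe $\X$ as in (F2). The graph of $N_\X$ is the union, over $J\subseteq\{1,\dots,q\}$, of the polyhedra
$\{x\in\X:\langle a_i,x\rangle=c_i\text{ for }i\in J\}\times\operatorname{cone}\{a_i:i\in J\}$.
The graph of $\Phi$ is the image of $\{(x,\xi,\nu):\xi\in\partial f(x),\ \nu\in N_\X(x)\}$ under $(x,\xi,\nu)\mapsto(x,\xi+\nu)$, so (F1) applies. The same holds for $\Psi$.
\end{proof}

As in \cite{FHLY,PLZY}, distances are measured with the matrix
\[
\Ha=\begin{pmatrix}G_1&0&0\\[2pt]0&G_2+\frac\beta\alpha B^\top B&\frac{1-\alpha}\alpha B^\top\\[2pt]0&\frac{1-\alpha}\alpha B&\frac1{\alpha\beta}I_\ell\end{pmatrix},
\]
which is denoted by $\Ga$ when $G_1=G$ and $G_2=0$. Expanding the squares gives
\begin{align}
u^\top\Ha u&=\|x\|_{G_1}^2+\|y\|_{G_2}^2+\tfrac1{\alpha\beta}\|\lambda+\beta By\|^2-2\langle\lambda,By\rangle\label{norm}\\
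&=\|x\|_{G_1}^2+\|y\|_{G_2}^2+\tfrac1{\alpha\beta}\|\lambda+(1-\alpha)\beta By\|^2+(2-\alpha)\beta\|By\|^2.\notag
\end{align}
The second line shows that $\Ha\succeq0$. In \cite{PLZY} the proximal matrices are positive definite and, for the P-GADMM, $B$ has full column rank. Then $\Ha\succ0$ and both subproblems have unique solutions. Our arguments apply to any sequence $u^k=(x^k,y^k,\lambda^k)$ that satisfies \eqref{alg}.

\section{Linear convergence rate of the P-GADMM}

The three lemmas of this section hold for all $G_1,G_2\succeq0$, and will serve for both methods.

For a pair $(u,u^+)$, write $u^+-u=(\Delta x,\Delta y,\Delta\lambda)$ and $r=Ax^++By-b$. Let $W$ be the set of pairs satisfying
\begin{align}
A^\top(\lambda-\beta r)-G_1\Delta x&\in\Phi(x^+),\label{s1}\\
B^\top\lambda^+-G_2\Delta y&\in\Psi(y^+),\label{s2}\\
\Delta\lambda+\beta B\Delta y&=-\alpha\beta r.\label{s3}
\end{align}
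By (F2), these relations say exactly that \eqref{alg} leads from $u$ to $u^+$. By Lemma \ref{graphs} and (F1), the set $W$ is piecewise polyhedral. The \emph{residual} of a pair is
\[
\rho(u,u^+)=\Big(G_1^{1/2}\Delta x,\ \ G_2^{1/2}\Delta y,\ \ \sqrt{(2-\alpha)\beta}\;r\Big).
\]
It is an affine function of $(u,u^+)$. We put $\rho^k=\rho(u^k,u^{k+1})$.

The first lemma is the descent inequality of Fang et al.\ \cite{FHLY}. We derive it using the Douglas--Rachford variable $\lambda+\beta By$ of \cite{EB}.

\begin{lemma}\label{descent}
For all $(u,u^+)\in W$ and $u^*\in\U^*$,
\begin{equation}\label{fejer}
\|u^+-u^*\|_{\Ha}^2+\|\rho(u,u^+)\|^2\le\|u-u^*\|_{\Ha}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\hat u=u-u^*$ and $\hat u^+=u^+-u^*$, and likewise for the components. Compare \eqref{s1} and \eqref{s2} with \eqref{KKT}. The monotonicity of $\Phi$ and $\Psi$ gives
\begin{equation}\label{mono}
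0\le2\langle A\hat x^+,\hat\lambda-\beta r\rangle+2\langle B\hat y^+,\hat\lambda^+\rangle-2\langle\hat x^+,G_1\Delta x\rangle-2\langle\hat y^+,G_2\Delta y\rangle .
\end{equation}
Put $z=\hat\lambda+\beta B\hat y$ and $z^+=\hat\lambda^++\beta B\hat y^+$. We have $A\hat x^+=r-B\hat y$, and $z^+=z-\alpha\beta r$ by \eqref{s3}. Therefore
\begin{align*}
2\langle A\hat x^+,\hat\lambda-\beta r\rangle&=2\langle r,z\rangle-2\beta\|r\|^2-2\langle\hat\lambda,B\hat y\rangle\\
&=\tfrac1{\alpha\beta}\big(\|z\|^2-\|z^+\|^2\big)-(2-\alpha)\beta\|r\|^2-2\langle\hat\lambda,B\hat y\rangle .
\end{align*}
Also $-2\langle\hat x^+,G_1\Delta x\rangle=\|\hat x\|_{G_1}^2-\|\hat x^+\|_{G_1}^2-\|\Delta x\|_{G_1}^2$, and likewise for $y$ and $G_2$. So by \eqref{norm}, the right side of \eqref{mono} equals $\|\hat u\|_{\Ha}^2-\|\hat u^+\|_{\Ha}^2-\|\rho(u,u^+)\|^2$.
\end{proof}

The next lemma is the key step. Its statement is a bounded form of the error bounds in \cite{Hof,Rob,ZN}. The proof needs only the principle, familiar from linear programming, that a convex function on a polytope is largest at a vertex.

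\begin{lemma}\label{vertex}
Let $S\subseteq\R^d$ be nonempty and convex. Let $Z\subseteq\R^d\times\R^p$ be bounded and piecewise polyhedral, and suppose that $(v,0)\in Z$ implies $v\in S$. Then there is $\kappa>0$ such that
\[
\dist(v,S)\le\kappa\|w\|_1\qquad\text{for all }(v,w)\in Z.
\]
\end{lemma}

\begin{proof}
Cutting $Z$ along the hyperplanes $w_i=0$, we write it as a finite union of polytopes on each of which $\|w\|_1$ is linear. Choose $\kappa>0$ so large that the inequality holds at their finitely many vertices. This is possible because both sides vanish at any vertex with $w=0$. On each polytope, the function $\dist(v,S)-\kappa\|w\|_1$ is convex and is nonpositive at the vertices. Hence it is nonpositive on the whole polytope.
\end{proof}

Together, the two lemmas reduce the linear rate to the question of what happens when the residual is exactly zero.

\begin{lemma}\label{rate}
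Let $W'\subseteq W$ be piecewise polyhedral, and suppose that $u^+\in\U^*$ whenever $(u,u^+)\in W'$ and $\rho(u,u^+)=0$. Let $\{u^k\}$ satisfy \eqref{alg}. Then there is $c>0$ such that, for every $k$ with $(u^k,u^{k+1})\in W'$,
\begin{equation}\label{eb}
c\,\dist_{\Ha}^2(u^{k+1},\U^*)\le\|\rho^k\|^2,
\end{equation}
and consequently
\begin{equation}\label{contr}
\dist_{\Ha}^2(u^{k+1},\U^*)\le\frac1{1+c}\dist_{\Ha}^2(u^k,\U^*).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{fejer}, the points $(\Ha^{1/2}u^{k+1},\rho^k)$ all lie in some cube. Let $Z$ be the intersection of this cube with the image of $W'$ under the affine map $(u,u^+)\mapsto(\Ha^{1/2}u^+,\rho(u,u^+))$. Lemma \ref{vertex} applies to $Z$ and $S=\Ha^{1/2}\U^*$. Since $\|w\|_1^2\le p\|w\|^2$ with $p=n+m+\ell$, it gives \eqref{eb} with $c=1/(p\kappa^2)$. Taking the infimum over $u^*$ in \eqref{fejer}, we get
\[
\dist_{\Ha}^2(u^{k+1},\U^*)+\|\rho^k\|^2\le\dist_{\Ha}^2(u^k,\U^*),
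\]
and \eqref{contr} follows.
\end{proof}

We can now prove the rate of the P-GADMM.

\begin{theorem}\label{thmP}
Let $\{u^k\}$ satisfy \eqref{alg} with $G_1=G\succeq0$ and $G_2=0$. Then there is $\tau\in(0,1)$ such that
\begin{equation}\label{mainP}
\dist_{\Ga}^2(u^{k+1},\U^*)\le\tau\dist_{\Ga}^2(u^k,\U^*)
\end{equation}
for all $k\ge1$, and also for $k=0$ if $B^\top\lambda^0\in\Psi(y^0)$.
\end{theorem}

\begin{proof}
The set $W'=\{(u,u^+)\in W:B^\top\lambda\in\Psi(y)\}$ is piecewise polyhedral. By \eqref{s2} for the preceding step, it contains $(u^k,u^{k+1})$ for every $k\ge1$; it does so for $k=0$ under the stated condition. As in \cite{HY,FHLY}, the monotonicity of $\Psi$ and \eqref{s2} give $\langle\Delta\lambda,B\Delta y\rangle\ge0$ on $W'$. Squaring \eqref{s3}, we obtain
\begin{equation}\label{cross}
\|\Delta\lambda\|^2+\beta^2\|B\Delta y\|^2\le\alpha^2\beta^2\|r\|^2\qquad\text{on }W'.
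\end{equation}
If $\rho(u,u^+)=0$, then $G\Delta x=0$ and $r=0$, so $\Delta\lambda=0$ and $B\Delta y=0$. Now \eqref{s1}, \eqref{s2} and $r=0$ are the three conditions in \eqref{KKT} for $u^+$. Apply Lemma \ref{rate} and take $\tau=1/(1+c)$.
\end{proof}

\begin{corollary}
The P-ADMM satisfies \eqref{mainP}, for the same indices $k$, with the matrix $\Gamma_1=\operatorname{diag}(G,\beta B^\top B,\beta^{-1}I_\ell)$.
\end{corollary}

\begin{remark}\label{first}
Theorem \ref{thmP} is \cite[Theorem 3.1]{PLZY}, where the range of $k$ is left unspecified. By \eqref{fejer}, the first step never increases the distance. If it decreases the distance, or if the distance is already zero, then \eqref{mainP} holds for all $k\ge0$ after enlarging $\tau$. In the remaining case no $\tau<1$ can work at $k=0$, and Section 5 shows that this case occurs. Thus we obtain \eqref{mainP} at $k=0$ whenever it is true.
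\end{remark}

\begin{remark}
In \cite{PLZY} the rate is written as $\tau=1/(1+c_0)$ with $c_0=\sigma/(\psi^2\lambda_{\max}(\Ga))$. Here $\sigma$ and $\psi$ are the constants of Lemmas 3.2 and 3.3 there, whose defining inequalities combine to
\[
c_0\dist_{\Ga}^2(u^{k+1},\U^*)\le\|\Delta x\|_G^2+\tfrac{2-\alpha}{\alpha^2\beta}\big(\|\Delta\lambda\|^2+\beta^2\|B\Delta y\|^2\big)
\]
for the pair $(u^k,u^{k+1})$. By \eqref{cross}, the right side is at most $\|\rho^k\|^2$. So $c_0$ is one admissible value of $c$ in \eqref{eb}, and \eqref{mainP} also holds with that particular $\tau$.
\end{remark}

\section{Linear convergence rate of the DP-GADMM}

For the DP-GADMM the residual controls $\Delta y$ directly, so every step contracts. The following is \cite[Theorem 4.1]{PLZY}, with $G_1$ allowed to be singular.

\begin{theorem}\label{thmDP}
Let $\{u^k\}$ satisfy \eqref{alg} with $G_1\succeq0$ and $G_2\succ0$. Then there is $\tau'\in(0,1)$ such that
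\begin{equation}\label{mainDP}
\dist_{\Ha}^2(u^{k+1},\U^*)\le\tau'\dist_{\Ha}^2(u^k,\U^*)\qquad\text{for all }k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
If $(u,u^+)\in W$ and $\rho(u,u^+)=0$, then $G_1\Delta x=0$, $\Delta y=0$ and $r=0$. By \eqref{s3}, also $\Delta\lambda=0$. Again \eqref{s1}, \eqref{s2} and $r=0$ say that $u^+\in\U^*$. Apply Lemma \ref{rate} with $W'=W$.
\end{proof}

\begin{corollary}
The DP-ADMM satisfies \eqref{mainDP} with the matrix $H_1=\operatorname{diag}(G_1,G_2+\beta B^\top B,\beta^{-1}I_\ell)$.
\end{corollary}

\begin{remark}
The starting point enters the constant $c$ of Lemma \ref{rate} only through the size of the cube. Hence, in Theorems \ref{thmP} and \ref{thmDP}, one rate serves for all $u^0$ in a given bounded set.
\end{remark}

\section{A numerical example}

The following example, computed exactly, shows that the first step in Theorem \ref{thmP} needs separate treatment even under all the hypotheses of \cite{PLZY}. Take
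\begin{gather*}
n=m=\ell=1,\qquad f=g=0,\qquad \X=\{0\},\qquad \Y=\R,\\
A=B=G=\beta=1,\qquad b=0,
\end{gather*}
and any $\alpha\in(0,2)$. Then $\Psi\equiv\{0\}$ and $\U^*=\{(0,0,0)\}$. By \eqref{s1}--\eqref{s3}, the P-GADMM is
\[
u^{k+1}=\big(0,\ \lambda^k+(1-\alpha)y^k,\ 0\big).
\]
From $u^0=(0,0,1)$ we get $u^1=(0,1,0)$, and $u^k=(0,(1-\alpha)^{k-1},0)$ for $k\ge2$. The squared $\Ga$-distances to $\U^*$ are
\[
\frac1\alpha,\qquad\frac1\alpha,\qquad\frac{(1-\alpha)^2}\alpha,\qquad\frac{(1-\alpha)^4}\alpha,\qquad\dots
\]
So \eqref{mainP} fails at $k=0$ for every $\tau<1$, and holds from $k=1$ onward. In particular, the P-GADMM map need not be averaged in the $\Ga$-norm, so the results of \cite{TPVZ} do not apply to it without a reformulation.

\section{Conclusions}

We have reproved the global linear convergence rates of the P-GADMM and the DP-GADMM for problems with piecewise linear subdifferentials. The proof rests on three observations. Each step lowers the squared distance to the KKT set by at least the square of an affine residual. This residual vanishes only when the new iterate is a KKT point, apart from the first step of the P-GADMM. Finally, a linear bound for the distance in terms of the residual needs to be checked only at finitely many vertices.

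\end{document}
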